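\documentclass[11pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\qual}{\mathtt{Qual}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mrav}{\mathcal{M}_{\mathrm{RAV}}}
\newcommand{\mbel}{\mathcal{M}_{\mathrm{B}}}
\def\epsilon{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Truthful Update Selection with Conflicted Experts\\ on a Logarithmic Budget}
\author{Claude}
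\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A blockchain platform must adopt one of $k$ updates on the advice of $n$ weighted experts. Only the adopted update is ever evaluated, and each expert may privately gain up to $G$ from the decision. The goal is to maximise the weight of the experts whose confidence in the chosen update reaches a threshold. Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io obtained a factor of $2$ in the approximate equilibria of experts who are honest when indifferent, and asked whether randomisation or richer reports can do better. We study what it costs to be nearly optimal in dominant strategies. Fix a small additive error, and a positive margin around the threshold inside which beliefs may be counted either way. For every number of experts and all weights, we give an exactly truthful randomised mechanism that achieves this error with total payments $O(G\log k)$. Every dominant-strategy mechanism needs $\Omega(G\log k)$ once there are $\log k$ experts of equal weight. Both ingredients are needed. With approval ballots, honest voting requires a budget polynomial in $k$ for every fixed $n$. For deterministic mechanisms with equal weights and $k\ge3$ we find a sharp threshold: up to a small additive error, an explicit approximation ratio is achievable with a budget linear in $n$, while every better ratio requires a budget exponential in $n$.
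\end{abstract}

\section{Introduction}

A decentralised platform has no owner who can decide how its software should change. The users have to decide together, yet few of them can tell a sound proposal from a flawed one. It is natural to consult experts and to pay them according to how the adopted update turns out. Two things make this difficult. Rejected proposals are never tested, so opinions about them cannot be scored. Moreover, the experts are often the developers and investors with most to gain from one proposal or another, and these interests are hidden from the platform.

Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io~\cite{ABLM} introduced a model with both features. They measure a proposal by the total weight of the experts who believe that it will succeed with probability at least $T$. For approval voting with rewards and penalties, they prove a Price of Anarchy of $2$. This guarantee assumes that experts are \emph{semi-strategic}, meaning honest whenever lying brings no strict gain, and that the belief of a sceptical expert is far enough below $T$ compared with her outside interest. Honest voting is only an approximate equilibrium. They close with two questions: do randomised mechanisms have better guarantees, and does it help to let experts report more than a ballot?

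We answer both questions through the quantity that a platform has to commit in advance, its budget. If every expert may have up to $G$ riding on the decision, how much money makes honesty a dominant strategy and the outcome nearly optimal? One might expect to outbid each of the $n$ experts separately. One might also expect to pay a factor of $k$, since the standard way to score untested alternatives divides payments by the probability of selection. For a fixed accuracy and a fixed margin around $T$, neither is needed. The least budget that works for every committee is $\Theta(G\log k)$.

\subsection{Our Contributions}

Throughout, beliefs within a margin $\gamma>0$ of $T$ may be counted either way, and an expert with no such belief is called \emph{decided}. Some margin is unavoidable (Section~\ref{sec:lower}). Weights sum to $1$. We never assume that experts are semi-strategic.

\begin{itemize}
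\item In Section~\ref{sec:approval} we randomise approval voting. Honest voting becomes dominant for decided experts, and every Nash equilibrium is within an additive $\rho$ of optimal. If no weight exceeds $\rho/\ln k$, the budget is at most $4G\ln k/(\gamma\rho)$. For small committees ballots are inadequate: for fixed $n$, any approval mechanism with the same honesty guarantee needs a budget of $\Omega(Gk^{1/n})$.

\item In Section~\ref{sec:beliefs} we prove our main result. When experts report their beliefs and interests, there is a randomised mechanism for all $n$ and all weights in which truth-telling is dominant for \emph{every} type. In every Nash equilibrium it obtains a $(1-\epsilon)$ fraction of the optimum, less $\rho$. Its budget is $\gamma^{-O(1/\epsilon)}\rho^{-2}G\ln k$. We then show that, with equal weights and additive error $\rho\le1/8$, every dominant-strategy mechanism needs $\Omega\big(\frac{(T-\gamma)G}{\gamma}\min\{n,\frac{\log k}{\rho}\}\big)$.

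\item In Section~\ref{sec:det} we show that randomisation is essential. Take equal weights, $k\ge3$ and $R=(1-T+\gamma)/(2\gamma)$. Up to a small additive error, a deterministic dominant-strategy mechanism can achieve ratio $R$ with a budget of $O(Gn)$. Every smaller ratio needs $Ge^{\Omega(n)}$, whatever the experts are allowed to report. If $\gamma<(1-T)/3$, this applies even to the ratio $2$.
\end{itemize}

\subsection{Related Work}

Scoring forecasts when only the chosen alternative is observed is the subject of decision markets and decision scoring rules~\cite{OS,CKRS,OC}. Chen, Kash, Ruberry and Shnayder~\cite{CKRS} restore proper incentives by dividing a score by the probability of the chosen alternative. Our approval payments modify this device so that the multiplier never exceeds $1$. Boutilier~\cite{Bou} compensates an expert for outside interests that are at least partly known.

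The closest work on unknown interests is that of Cai, Mahdian, Mehta and Waggoner~\cite{CMMW}. They show that a deterministic truthful mechanism can maximise the sum of the values plus a function of the beliefs exactly when that function is convex in each belief. They also prove an impossibility result for auctions with a quality threshold. The benchmark of~\cite{ABLM} is a sum of step functions, so it falls outside their positive result. We show how much it costs to get around convexity, with and without randomisation.

W\"uthrich, York and Parkes~\cite{WYP} relate the budget to the amount of manipulation, for a single event that is observed whatever the decision. Cowgill~\cite{Cow} elicits both the belief and the interest of one expert about a binary decision, and restores truthfulness by adding a convex function of the belief to her utility. Our main construction also adds such a function. The difficulty here is that its slope in each coordinate must be small relative to the probability that the corresponding proposal is tested. Monroe and Waggoner~\cite{MW} combine forecasts with quadratic transfers and obtain a Price of Anarchy tending to $1$ for social welfare with two alternatives.

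Our lotteries are instances of the exponential mechanism of McSherry and Talwar~\cite{MT}, which Huang and Kannan~\cite{HK} made truthful for social welfare. The idea that a strict incentive can outweigh an agent's small influence on such a lottery appears in~\cite{NST} and, for forecasters, in~\cite{FGTW}. Section~\ref{sec:approval} follows this idea. Section~\ref{sec:beliefs} also covers experts who can change a selection probability by a factor polynomial in $k$. It uses the correspondence between truthfulness and convexity~\cite{Roc,FK}, and its lower bound is a packing argument of the kind used in differential privacy~\cite{HT}.

Section~\ref{sec:det} borrows from Roberts~\cite{Rob} the use of a third alternative to compare the other two. Roberts' theorem itself fails on bounded domains. Mishra and Sen~\cite{MS} recover it under neutrality, which we do not assume.

\section{Preliminaries}
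\label{sec:prelim}

We use the model of~\cite{ABLM}. There are $n$ experts with weights $w_i>0$ summing to $1$, and $k\ge2$ proposals. Proposal $j$ has an unknown quality $q_j\in\{0,1\}$, which is revealed only if $j$ is selected. Expert $i$ believes that $q_j=1$ with probability $p_{ij}$, regardless of what others think. She receives an external reward $g_{ij}\in[0,G]$ if $j$ is selected and is good. From now on money is measured in units of $G$, so $G=1$. We call $v_{ij}=p_{ij}g_{ij}$ her \emph{value} for $j$, and the private pair $(p_i,v_i)$ her \emph{type}.

A mechanism collects a message from each expert. Given the message profile $r$, it draws $j^\star$ from a lottery $x(r)$ over the proposals and a dummy proposal, for which nothing is revealed and all values are $0$. It then pays $f_i(r,j^\star,q_{j^\star})$ to expert $i$.

\begin{definition}[Budget]
A mechanism has \emph{budget} $B>0$ if all payments are nonnegative and $\sum_i f_i(r,j,q)\le B$ for all $r$, $j$ and $q$.
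\end{definition}

Penalties fit this definition as forfeited deposits, which then count towards $B$. Experts maximise their expected value plus payment. Dropping the index $i$, this utility is
\begin{equation}\label{eq:utility}
x(r)\cdot v+y(r)\cdot p+c(r),\qquad\text{where}\quad y_j(r)=x_j(r)\big(f(r,j,1)-f(r,j,0)\big)
\end{equation}
and $c(r)$ does not depend on the type. In particular $|y_j|\le Bx_j$.

A \emph{dominant-strategy mechanism} specifies for each type a message that is optimal against all messages of the others. It is \emph{truthful} if that message is the type itself. Fix the others, and suppose that the types $(p,v)$ and $(p',v')$ obtain $(x,y)$ and $(x',y')$. Adding their incentive constraints gives
\begin{equation}\label{eq:wmon}
(x'-x)\cdot(v'-v)+(y'-y)\cdot(p'-p)\ge0 .
\end{equation}

The estimated quality of $j$ is $\qual[j]=\sum_{i:p_{ij}\ge T}w_i$, and $\opt=\max_j\qual[j]$. The dummy has quality $0$. Fix a margin $\gamma>0$ such that $T^-=T-\gamma>0$ and $T^+=T+\gamma<1$, and let
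\[
\qual^-[j]=\sum_{i\,:\,p_{ij}>T^-}w_i,\qquad\qquad \opt^+=\max_j\sum_{i\,:\,p_{ij}\ge T^+}w_i .
\]
An expert is \emph{decided} if none of her beliefs lies in $(T^-,T^+)$. If all experts are decided, then $\qual^-=\qual$ and $\opt^+=\opt$.

\begin{definition}[Accuracy]
A lottery is \emph{$(\beta,\rho)$-accurate} if $\E\big[\qual^-[j^\star]\big]\ge\beta\cdot\opt^+-\rho$. A dominant-strategy mechanism is $(\beta,\rho)$-accurate if the specified messages produce such a lottery at every profile of types.
\end{definition}

We will use a standard fact. If $x_j$ is proportional to $k^{s_j/\rho}$, then
\begin{equation}\label{eq:softmax}
\textstyle\sum_jx_js_j\ge\max_js_j-\rho .
\end{equation}
Indeed, $\frac{\ln k}{\rho}\sum_jx_js_j$ equals $\ln\sum_jk^{s_j/\rho}$ minus the entropy of $x$, and the entropy is at most $\ln k$.

\section{Randomised Approval Voting}
\label{sec:approval}

We first keep the ballots $r_i\in\{0,1\}^k$ of~\cite{ABLM}. The \emph{honest} ballot approves $j$ exactly when $p_{ij}\ge T$. Call an approval mechanism \emph{robustly honest} if the honest ballot is dominant for every expert who is decided or has no external rewards.

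Fix $\rho>0$. The mechanism $\mrav$ selects $j$ with probability $x_j$ proportional to $k^{\sum_iw_ir_{ij}/\rho}$. Let $\pi_{ij}$ be the probability that $j$ would have if expert $i$ approved nothing. She is paid
\[
f_i(r,j,q)=A_i\Big(T+r_{ij}\,\frac{\pi_{ij}}{x_j}\,(q-T)\Big),\qquad\text{where}\quad A_i=\frac2\gamma\big(k^{w_i/\rho}-1\big).
\]

\begin{theorem}\label{thm:rav}
The mechanism $\mrav$ is robustly honest, and each of its Nash equilibria, pure or mixed, is $(1,\rho)$-accurate. It has budget $\sum_iA_i$, which is at most $4\ln k/(\gamma\rho)$ if all weights are at most $\rho/\ln k$.
\end{theorem}

\begin{proof}
Fix $i$ and the other ballots, and let $K=k^{w_i/\rho}$. Then $x_j=\pi_{ij}K^{r_{ij}}/Z$ with $1\le Z\le K$. So $x_j\ge\pi_{ij}$ if $r_{ij}=1$, and $x_j\le\pi_{ij}$ if $r_{ij}=0$. The first inequality gives $0\le f_i\le A_i$. The bound for small weights follows from $e^t-1\le2t$ on $[0,1]$.

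The expected payment is $A_i\big(T+\sum_j\pi_{ij}r_{ij}(p_{ij}-T)\big)$, which the honest ballot maximises. Now take any ballot and change $r_{ij}$ from $0$ to $1$. This raises $x_j$ by at most $(K-1)\pi_{ij}=A_i\gamma\pi_{ij}/2$ and lowers all other probabilities. Hence the expected value changes by at most $A_i\gamma\pi_{ij}/2$ in either direction, while the expected payment changes by $A_i\pi_{ij}(p_{ij}-T)$. So correcting a dishonest vote with $|p_{ij}-T|\ge\gamma$ always strictly increases the utility.

It follows that honesty is dominant for decided experts. It also follows that every ballot used in an equilibrium approves all $j$ with $p_{ij}\ge T^+$ and none with $p_{ij}\le T^-$. Accuracy now follows from~\eqref{eq:softmax}.
\end{proof}

With a few heavy experts this budget is polynomial in $k$. No robustly honest mechanism avoids that.

\begin{theorem}\label{thm:ballots}
Let $\beta>\rho$. If a robustly honest approval mechanism is $(\beta,\rho)$-accurate whenever all experts are decided and vote honestly, then its budget satisfies
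\[
B\ge\frac{T^-}{2\gamma}\Big(\big((\beta-\rho)k\big)^{1/n}-1\Big).
\]
\end{theorem}

\begin{proof}
Fix an expert and the other ballots, and view the terms of~\eqref{eq:utility} as functions of her ballot. Let $r$ and $r'$ differ only in that $r_j=0$ and $r'_j=1$. Suppose that she has no external rewards, that $p_j=T$, and that her other beliefs agree with $r$. By continuity, both ballots are optimal. The other beliefs range over a set with nonempty interior, so
\[
y_l(r')=y_l(r)\ \text{ for } l\ne j,\qquad c(r')-c(r)=-T\big(y_j(r')-y_j(r)\big).
\]
Thus each $y_j$ depends only on $r_j$. Writing $e_j$ for the ballot that approves only $j$, we get
\[
y_j(e_j)-y_j(\zero)=y_j(\one)-y_j(\zero)\le B\big(x_j(\one)+x_j(\zero)\big).
\]

Next let all her beliefs be $T^-$, with an external reward of $1$ for $j$ and $0$ elsewhere. She must weakly prefer $\zero$ to $e_j$, so $T^-\big(x_j(e_j)-x_j(\zero)\big)\le\gamma\big(y_j(e_j)-y_j(\zero)\big)$. With $\tau=\gamma B/T^-$ this gives
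\[
x_j(e_j)\le(1+\tau)\,x_j(\zero)+\tau\,x_j(\one).
\]
Apply this to the experts one after another. If $r^S$ is the profile in which the members of $S$ approve everything and the rest approve nothing, then
\[
\beta-\rho\le x_j(e_j,\dots,e_j)\le\sum_{S}\tau^{|S|}(1+\tau)^{n-|S|}\,x_j(r^S).
\]
Summing over $j$ yields $(\beta-\rho)k\le(1+2\tau)^n$.
\end{proof}

\section{Reporting Beliefs}
\label{sec:beliefs}

Randomised approval voting is expensive when some experts are heavy, and it need not give undecided experts a dominant strategy. Richer reports remove both defects.

\begin{theorem}\label{thm:main}
Let $\epsilon,\rho\in(0,1)$. For all $n$, $k$ and weights, there is a truthful $(1-\epsilon,\rho)$-accurate mechanism $\mbel$ with budget
\[
B=8e^{10}\,\gamma^{-30/\epsilon}\,\rho^{-2}\ln k .
\]
Expert $i$ is never paid more than $w_iB$. Every Nash equilibrium, pure or mixed, produces the same lottery as truthful reporting.
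\end{theorem}

We start with a smooth version of the approval threshold. Let $\Lambda=3\ln(1/\gamma)/\epsilon$, which exceeds $2$ because $\gamma<1/2$, and let $\lambda=2\Lambda+2$. For $t\in[0,1]$ define
\begin{equation}\label{eq:phi}
h(t)=1+(e^\Lambda-1)(t-T^-)_+^3,\qquad\qquad\varphi(t)=\frac{\ln h(t)}{\Lambda}.
\end{equation}
The function $\varphi$ is twice continuously differentiable, takes values in $[0,1]$, and vanishes on $[0,T^-]$. On $[T^+,1]$ we have $h\ge\gamma^3e^\Lambda$, so $\varphi\ge1-\epsilon$. Since $h$ is convex, $\varphi''\ge-\Lambda\varphi'^2$. Together with $\varphi'\le3e^\Lambda/\Lambda$, this gives
\begin{equation}\label{eq:curv}
\varphi''+\lambda\varphi'^2\ge|\varphi''|+2\varphi'^2,\qquad\qquad 0\le\varphi'\le e^\lambda .
\end{equation}

In $\mbel$, expert $i$ reports a pair $(p_i,v_i)\in[0,1]^k\times[0,1]^k$. Let
\[
\theta=\frac\rho2,\qquad\kappa_i=\frac{w_i\ln k}{\theta},\qquad\alpha_i=\frac{\theta}{1+\kappa_i}.
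\]
The mechanism selects $j$ with probability
\begin{equation}\label{eq:lottery}
x_j\ \propto\ \exp\Big(\sum_i\kappa_i\big(\varphi(p_{ij})+\alpha_iv_{ij}\big)\Big).
\end{equation}
Note that $\kappa_i\alpha_i<1/2$. A heavy expert's beliefs can move the lottery a great deal, but her values change each probability by a bounded factor only.

To define the payment of expert $i$, fix the other reports and drop the index $i$. Let $\pi$ be the lottery~\eqref{eq:lottery} with her term omitted. For $z\in\mathbb R^k$ let $\ell_t(z)=\frac1t\ln\sum_j\pi_je^{tz_j}$. Applying $\varphi$ to each coordinate, set
\begin{equation}\label{eq:Phi}
\Phi(p,v)=\frac{\ell_\kappa\big(\varphi(p)+\alpha v\big)-\ell_\kappa\big(\varphi(p)\big)}{\alpha}+S(p),
\qquad S(p)=\frac{\kappa e^\lambda}{\theta\lambda}\exp\Big(\lambda\,\ell_{\kappa+\lambda}\big(\varphi(p)\big)\Big).
\end{equation}
If $j$ is selected and has quality $q$, she is paid
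\begin{equation}\label{eq:pay}
f(j,q)=\frac{\kappa e^{5\lambda}}{\theta}+\Phi(p,v)-x\cdot v+\frac{1}{x_j}\,\frac{\partial\Phi}{\partial p_j}(p,v)\,(q-p_j).
\end{equation}

Up to a constant, $\Phi$ is her truthful utility, so it has to be convex. Its first term has the required gradient $x$ in the values, but need not be convex in the beliefs. The term $S$ repairs this. It is a multiple of a weighted norm of the vector $e^{\lambda\varphi(p)}$, with exponent $1+\kappa/\lambda$. This exponent makes both its curvature and its slope in coordinate $j$ scale with $x_j$, so that the division in~\eqref{eq:pay} is harmless.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Apply~\eqref{eq:softmax} with $\theta$ in place of $\rho$. Since $0\le\sum_iw_i\alpha_iv_{ij}\le\theta$, truthful reports give
\[
\E\big[\qual^-[j^\star]\big]\ge\E\Big[\sum_iw_i\varphi(p_{ij^\star})\Big]\ge\max_j\sum_iw_i\varphi(p_{ij})-2\theta\ge(1-\epsilon)\opt^+-\rho .
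\]

\emph{Convexity.} The gradient of $\ell_t$ at $z$ is the lottery proportional to $\pi_je^{tz_j}$. Its second derivative in a direction $\xi$ is $t$ times the variance of $\xi_j$ under that lottery. Three such lotteries arise from~\eqref{eq:Phi}: the actual lottery $x$, and
\[
x^0_j\propto\pi_je^{\kappa\varphi(p_j)},\qquad\qquad x^1_j\propto\pi_je^{(\kappa+\lambda)\varphi(p_j)} .
\]
They satisfy
\begin{equation}\label{eq:ratios}
e^{-\kappa\alpha}\le x_j/x^0_j\le e^{\kappa\alpha}\le1+2\kappa\alpha,\qquad\qquad e^{-\lambda}\le x^1_j/x^0_j\le e^\lambda .
\end{equation}
Fix a direction $(a,b)$ in the space of pairs $(p,v)$, and let $\xi_j=\varphi'(p_j)a_j$ and $\zeta_j=\varphi''(p_j)a_j^2$. In this direction,
\begin{align*}
(\Phi-S)''&=\frac\kappa\alpha\Var_x(\xi+\alpha b)-\frac\kappa\alpha\Var_{x^0}(\xi)+\frac{\E_x\zeta-\E_{x^0}\zeta}{\alpha}\\
&\ge\frac\kappa\alpha\Var_x(\xi+\alpha b)-\frac\kappa\theta\Big((1+\kappa)\Var_{x^0}(\xi)+\E_{x^0}|\zeta|\Big),
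\end{align*}
where we used~\eqref{eq:ratios}, the definition of $\alpha$, and $2\le1/\theta$. For the second term,
\begin{align*}
S''&=\lambda S\cdot\Big((\kappa+\lambda)\Var_{x^1}(\xi)+\E_{x^1}\zeta+\lambda(\E_{x^1}\xi)^2\Big)\\
&=\lambda S\cdot\Big(\kappa\Var_{x^1}(\xi)+\E_{x^1}\big[\zeta+\lambda\xi^2\big]\Big)\\
&\ge\frac\kappa\theta\Big(\kappa\Var_{x^0}(\xi)+\E_{x^0}\big[|\zeta|+2\xi^2\big]\Big).
\end{align*}
The last step uses~\eqref{eq:curv}, $\lambda S\ge\kappa e^\lambda/\theta$ and $x^1\ge e^{-\lambda}x^0$. The comparison of lotteries applies to variances because $\Var(\xi)=\min_c\E(\xi-c)^2$. Adding the two bounds,
\begin{equation}\label{eq:hess}
\Phi''\ge\frac\kappa\alpha\Var_x(\xi+\alpha b)+\frac\kappa\theta\,\E_{x^0}\big[\xi^2\big]\ge0 .
\end{equation}

\emph{Truthfulness.} We have $\nabla_v\Phi=x$. By~\eqref{eq:pay}, an expert of type $(p^*,v^*)$ who reports $(p,v)$ has utility
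\[
\kappa e^{5\lambda}/\theta+\Phi(p,v)+\nabla\Phi(p,v)\cdot(p^*-p,\ v^*-v).
\]
By convexity this is at most $\kappa e^{5\lambda}/\theta+\Phi(p^*,v^*)$, which is her truthful utility.

If equality holds, then $\Phi$ is affine on the segment between the two pairs. All three lotteries have full support. So~\eqref{eq:hess} forces $\xi=0$ along the segment, and then forces $v^*-v$ to be a constant vector. In particular $\varphi(p)=\varphi(p^*)$. A report with these two properties has the same effect on~\eqref{eq:lottery} as the truth. Every other report is strictly worse than the truth against all reports of the others. This proves the claim about equilibria.

\emph{Budget.} Since $\ell_\kappa$ is convex, $\Phi-S$ lies between $x^0\cdot v$ and $x\cdot v$. By~\eqref{eq:ratios} it is within $2\kappa\alpha\le\kappa/\theta$ of $x\cdot v$. Moreover $0\le\lambda S\le\kappa e^{2\lambda}/\theta$, and
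\[
\Big|\frac1{x_j}\frac{\partial\Phi}{\partial p_j}\Big|=\varphi'(p_j)\,\Big|\frac{1-x^0_j/x_j}{\alpha}+\lambda S\,\frac{x^1_j}{x_j}\Big|\le e^\lambda\,\frac\kappa\theta\,\big(1+e^{3\lambda+1}\big).
\]
So the terms of~\eqref{eq:pay} after the first add up to at most $\frac\kappa\theta(1+e^{2\lambda}+e^\lambda+e^{4\lambda+1})\le\kappa e^{5\lambda}/\theta$ in absolute value. Therefore $0\le f\le2\kappa e^{5\lambda}/\theta=w_iB$.
\end{proof}

In terms of the original benchmark we obtain the following.

\begin{corollary}
Let $\epsilon<1/2$. On instances with decided experts and $\opt\ge\rho/\epsilon$, the Price of Anarchy of $\mbel$, that is, the worst ratio of $\opt$ to the expected quality of a Nash equilibrium, is at most $1/(1-2\epsilon)$. The choice $\rho=\epsilon\min_iw_i$ covers all instances with decided experts and $\opt>0$.
\end{corollary}

\begin{remark}
The incentive and budget arguments use only~\eqref{eq:curv} and $0\le\varphi\le1$. Any twice continuously differentiable $\varphi$ with $\varphi'>0$ satisfies~\eqref{eq:curv} for some $\lambda$. By uniform approximation, a budget of $O(\log k)$ thus suffices to maximise $\sum_iw_i\psi(p_{ij})$ truthfully, to any fixed additive error, for any fixed continuous nondecreasing $\psi$.
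\end{remark}

\subsection{A Matching Lower Bound}
\label{sec:lower}

A sceptic with an outside interest can pose as a supporter. If payments are small, she is deterred only when doing so changes the selection probability by a \emph{factor} close to $1$. On the other hand, a small group of new supporters must be able to raise a probability from $1/k$ to $1/2$.

\begin{theorem}\label{thm:lower}
Let the weights be equal, $k\ge6$ and $0<\rho\le1/8$. Every $(1,\rho)$-accurate dominant-strategy mechanism has budget
\[
B\ge\frac{T^-}{48\gamma}\,\min\Big\{n,\ \frac{\ln(k/2)}{4\rho}\Big\}.
\]
This holds even if dominant strategies and accuracy are required only for decided experts.
\end{theorem}

\begin{proof}
On each proposal, let each expert be either a \emph{supporter}, with belief $T^+$ and external reward $0$, or a \emph{sceptic}, with belief $T^-$ and external reward $1$. Let $s_0=\lfloor n/2\rfloor$ and $m=\lceil2\rho n\rceil$. Give each proposal an independent, uniformly random set of $s_0$ supporters. Some proposal $j$ is then selected with probability at most $1/k$.

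Let $X_s$ be the probability of selecting $j$ when its supporters are instead a uniformly random set of size $s$, so that $X_{s_0}\le1/k$. For $s=s_0+m$, every other choice loses at least $m/n\ge2\rho$ in quality. Hence $X_{s_0+m}\ge1/2$.

If expert $i$ turns from a sceptic into a supporter of $j$, then~\eqref{eq:wmon} gives
\[
T^-(x'_j-x_j)\le2\gamma\big(|y'_{ij}|+|y_{ij}|\big).
\]
At every profile, $\sum_i|y_{ij}|\le2Bx_j$. Average over a random profile with $s$ supporters of $j$ and a uniformly random sceptic $i$. Conditional on the new profile, $i$ is uniform among the $s+1$ supporters. Therefore
\[
T^-(X_{s+1}-X_s)\le4\gamma B\Big(\frac{X_{s+1}}{s+1}+\frac{X_s}{n-s}\Big).
\]
For $s_0\le s<s_0+m$ both denominators are at least $n/4$. So $X_{s+1}-X_s\le\tau(X_{s+1}+X_s)$, where $\tau=16\gamma B/(nT^-)$.

If $\tau>1/2$ we are done. Otherwise $X_{s+1}\le\frac{1+\tau}{1-\tau}X_s\le e^{3\tau}X_s$, and so $3\tau m\ge\ln(k/2)$. The claim follows from $m\le\max\{1,4\rho n\}$ and $\ln(k/2)\ge1$.
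\end{proof}

A $(1-\epsilon,\rho)$-accurate mechanism is also $(1,\epsilon+\rho)$-accurate, so Theorems~\ref{thm:main} and~\ref{thm:lower} combine as follows.

\begin{corollary}
Fix $T$, $\gamma$ and $0<\rho\le1/8$. The least budget with which every committee has a $(1,\rho)$-accurate dominant-strategy mechanism is $\Theta(\log k)$ as $k\to\infty$.
\end{corollary}

For $n\ge\ln k/\rho$ decided experts of equal weight and $T^-$ bounded away from $0$, Theorems~\ref{thm:rav} and~\ref{thm:lower} also match in $\gamma$ and $\rho$: the optimal budget is $\Theta(\log k/(\gamma\rho))$. Letting $\gamma\to0$ in Theorem~\ref{thm:lower} shows that no finite budget suffices without a margin.

\section{Deterministic Mechanisms}
\label{sec:det}

In this section the weights are equal and $R=(1-T^-)/(2\gamma)>1$. We first record what the mechanisms of Cai et al.~\cite{CMMW} achieve in our setting.

\begin{proposition}\label{prop:det}
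Fix $T$, $\gamma$, $\rho>0$ and $\epsilon\in(0,1/2)$. For every $k$, there is a deterministic truthful mechanism that is $(1/R,\rho)$-accurate with budget $O(n)$, and one that is $(1-2\epsilon,0)$-accurate with budget $e^{O(n)}$.
\end{proposition}

\begin{proof}
Let $H:[0,1]^n\to\mathbb R$ be convex and $L$-Lipschitz in each coordinate. As in~\cite[Theorem~4]{CMMW}, select a proposal $j$ maximising $W_j=\sum_iv_{ij}+H(p_{1j},\dots,p_{nj})$. Pay expert $i$ the amount $W_j-v_{ij}+(q-p_{ij})\,\partial_iH-W^{-i}$. Here $\partial_iH\in[-L,L]$ is a subgradient in her coordinate, and $W^{-i}$ is the maximum of the objective when her report is replaced by zeros. By convexity, her utility is at most the value of $W_j$ at her true type, minus $W^{-i}$. Truthful reporting attains the largest such bound. Payments are $O(L+1)$ in absolute value, so after a shift the budget is $O(n(L+1))$. The winner's value of $H$ is within $n$ of the maximum.

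For the first claim take $H(t)=\sum_i(t_i-T^-)_+/(\rho(1-T^-))$. For the second take $H(t)=n\prod_ih(t_i)$, with $h$ from~\eqref{eq:phi}. The winner's product is at least $1$ and within $1$ of the largest, so it is at least half the largest. Hence the winner's sum $\sum_i\varphi(p_{ij})$ is within $\ln2/\Lambda\le\epsilon$ of the maximum. The claim follows because $n\cdot\opt^+$ is an integer.
\end{proof}

The jump from a linear to an exponential budget happens exactly at the ratio $R$.

\begin{theorem}\label{thm:det}
Let $1/R<\beta\le1$ and $\omega=\beta-1/R$. Suppose that $k\ge3$, $n\ge2/\beta$ and $0\le\rho\le\beta\omega/8$. Every deterministic $(\beta,\rho)$-accurate dominant-strategy mechanism for $n$ experts of equal weight has budget
\[
B\ge\frac{T^-}{160}\,\exp\big(\beta\omega^2n/8\big).
\]
\end{theorem}

Suppose for a moment that the mechanism ranks proposals by a function $H$ as above. Take a proposal on which many experts have belief $T^+$, and round each of these beliefs at random to $T^-$ or $1$, preserving its mean. By convexity, $H$ does not drop on average. Yet, except with exponentially small probability, only about a $1/R$ fraction of the support survives, and then $H$ must drop. So $H$ must be exponentially large in the remaining cases. Most of the proof consists in extracting such a function from an arbitrary mechanism.

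\subsection{Comparing Three Proposals}

Fix a mechanism as in Theorem~\ref{thm:det}. We use only beliefs in $[T^-,1]$ and values in $(0,T^-)$, all combinations of which are possible. Rescale these intervals affinely to $[0,1]$ and $(-10,10)$. The belief $T^+$ becomes $1/R$. In the new unit of money, the expected payment from a fixed message profile is $L$-Lipschitz in the expert's belief about the winner, where $L=20B/T^-$. All norms below are maximum norms.

The \emph{state} of a proposal is the pair $(p,v)\in[0,1]^n\times(-10,10)^n$ of all the experts' beliefs and values for it. Let $m=\lfloor\beta n/2\rfloor\ge\beta n/4$ and $Q=[0,1]^m\times\{0\}^{n-m}$. Let $b\in Q$ have its first $m$ coordinates equal to $1/R$. A profile is \emph{admissible} if the belief vector of proposal $1$ lies in $Q$, that of proposal $2$ is at least $b$ in every coordinate, and all proposals beyond the third have state $(\zero,\zero)$. We consider only admissible profiles. Since $\rho n\le\omega m/2$ and $(\beta-\rho)n>m$, accuracy gives two facts.
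\begin{itemize}
\item[(A1)] The winner's belief vector has at least $(1/R+\omega/2)m$ nonzero coordinates. In particular, the winner is $1$, $2$ or $3$.
\item[(A2)] If proposal $2$ or $3$ has belief vector $\one$, then proposal $1$ loses.
\end{itemize}

\begin{lemma}\label{lem:mono}
Suppose that $j$ wins, and that the profile then changes so that
\begin{equation}\label{eq:mono}
\Delta v_{ij}-L|\Delta p_{ij}|>\Delta v_{il}+L|\Delta p_{il}|\qquad\text{for all $i$ and all $l\in\{1,2,3\}\setminus\{j\}$.}
\end{equation}
Then $j$ still wins. The case $l=3$ may be omitted if proposal $3$ has belief vector $\zero$ in both profiles.
\end{lemma}

\begin{proof}
Change the types one at a time. All intermediate profiles are admissible. If the winner moved from $j$ to $l$ at the step of expert $i$, then~\eqref{eq:wmon} would contradict~\eqref{eq:mono}.
\end{proof}

Say that $j$ wins \emph{firmly} if it wins at all nearby admissible profiles. A change that satisfies~\eqref{eq:mono} for all $l$ turns a win into a firm win. One such change is to raise all the winner's values slightly. So, for fixed beliefs, the values at which the winner is firm form an open dense set. Also, a firm win survives any change that satisfies~\eqref{eq:mono} with weak inequalities, since we may first lower the winner's values slightly.

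Call two states \emph{close} if their belief vectors are within $1/L$ and their values lie in $[-5,5]$.

\begin{lemma}\label{lem:iia}
Suppose that two profiles differ only in the state of proposal $l$, and that its two states are close. If both profiles have firm winners other than $l$, then these winners coincide.
\end{lemma}

\begin{proof}
In the first profile, change all values for $l$ to $-7$. The move to this profile from either of the given ones satisfies~\eqref{eq:mono} weakly for the respective winner. So both winners win there.
\end{proof}

We now measure proposal $1$ against opponents of varying strength. For $s\in[0,1]$ let $b_s=(1-s)b+s\one$. For $p\in Q$ and $\|d\|\le5$, give the three proposals the states
\[
(p,\ d-\delta\one),\qquad(b_s,\zero),\qquad(\zero,\zero).
\]
By Lemma~\ref{lem:mono}, proposal $1$ wins when $\delta$ is below a threshold, and proposal $2$ wins when $\delta$ is above it. Let $\mu(p,d,s)$ be this threshold, truncated to $[-1,1]$, and let
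\[
M(p,d,t)=\min_{0\le s\le t}\mu(p,d,s).
\]
Lemma~\ref{lem:mono} and (A2) give the following properties. The first three hold for $\mu$ and pass to the minimum.
\begin{itemize}
\item[(M1)] $|\Delta M|\le\|\Delta d\|+L\|\Delta p\|+L|\Delta t|$, and $M(p,d,1)=-1$.
\item[(M2)] $M(\tilde p,\tilde d,t)\ge M(p,d,t)$ if $\tilde d_i-d_i\ge L|\tilde p_i-p_i|$ for all $i$.
\item[(M3)] $M(p,d+\delta\one,t)=M(p,d,t)+\delta$ if both $M(p,d,t)$ and $M(p,d,t)+\delta$ lie in $(-1,1)$.
\item[(M4)] At the states $(p,v)$, $(b_s,u)$, $(\zero,\zero)$, proposal $1$ wins firmly if $\mu(p,v-u,s)>0$, and proposal $2$ wins firmly if $\mu(p,v-u,s)<0$.
\end{itemize}

Call $(d,t)$ a \emph{test} for $p$ if $\|d\|\le1$ and $|M(p,d,t)|\le1/2$. The next lemma says that all tests agree on the worth of a small change to proposal $1$. This is where the third proposal is needed.

\begin{lemma}\label{lem:tests}
Let $p,\tilde p\in Q$ and $e\in\mathbb R^n$ satisfy $\|e\|+L\|\tilde p-p\|\le1/4$. Then the increment $M(\tilde p,d+e,t)-M(p,d,t)$ is the same for all tests $(d,t)$ for $p$.
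\end{lemma}

\begin{proof}
Suppose that tests $(d,t)$ and $(d',t')$ have increments $I<I'$. Both lie in $[-1/4,1/4]$ by (M1). Let $\eta=(I'-I)/4$. Add $-(I+I')/2$ to every coordinate of $e$, add $\eta-M(p,d,t)$ to every coordinate of $d$, and add $-\eta-M(p,d',t')$ to every coordinate of $d'$. The new vectors have norm at most $2$, and by (M3),
\[
M(p,d,t)=M(\tilde p,d'+e,t')=\eta,\qquad M(\tilde p,d+e,t)=M(p,d',t')=-\eta .
\]
Consider the states $a=(p,\zero)$ and $\tilde a=(\tilde p,e)$ for proposal $1$, with proposal $3$ in state $(\zero,\zero)$. By (M4):
\begin{itemize}
\item[($*$)] $a$ wins firmly against all the states $(b_s,-d)$ with $s\le t$, while $\tilde a$ is firmly beaten by one of them.
\end{itemize}
The same holds with $a$ and $\tilde a$ exchanged and $(d',t')$ in place of $(d,t)$. In particular, both $a$ and $\tilde a$ win firmly against the state $z=(b,-3\cdot\one)$.

Keep proposal $2$ in state $z$, and move proposal $3$ through the states $(\sigma\one,\zero)$ for $\sigma\in[0,1]$. By (A2), there is a first $\sigma^*>0$ at which $a$ or $\tilde a$ fails to win firmly. By symmetry, suppose that $a$ fails. Lower all values of $a$, and raise all values of $\tilde a$, by an amount small enough to preserve~($*$). By Lemma~\ref{lem:mono}, $a$ now loses at $\sigma^*$ and at all nearby profiles, while $\tilde a$ wins firmly for all $\sigma\le\sigma^*$.

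Form a finite table. Its columns are states of proposal $2$: first $z$, and then a grid of the states $(b_s,-d)$ from $s=0$ to $s=t$ that includes the one beating $\tilde a$. Its rows are states of proposal $3$: a grid from $\sigma=0$ to $\sigma=\sigma^*$. Take the grids so fine that consecutive states are close. Fill in the winners once for $a$ and once for $\tilde a$.
\begin{itemize}
\item For $a$, the first row consists of $1$'s, but not the whole table.
\item For $\tilde a$, the first column consists of $1$'s, but not the whole table.
\end{itemize}
These facts survive small perturbations. A finite intersection of open dense sets is dense, so we can perturb the values of all the states to make every entry a firm winner.

In the table for $a$, take the first row that does not consist of $1$'s. Comparing it with the previous row, Lemma~\ref{lem:iia} with $l=3$ shows that it contains no $2$. Lemma~\ref{lem:iia} with $l=2$ then shows that its neighbouring entries are equal. So this row consists of $3$'s. In the same way, the table for $\tilde a$ has a column of $2$'s. Where this row and this column meet, replacing $a$ by $\tilde a$ changes the winner from $3$ to $2$. This contradicts Lemma~\ref{lem:iia} with $l=1$.
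\end{proof}

\subsection{From Comparisons to Convexity}

Let $D(p)=M(p,\zero,0)$. This is the truncated amount by which $p$ beats $b$.

\begin{lemma}\label{lem:F}
There is an $L$-Lipschitz function $F:Q\to\mathbb R$, convex in each coordinate, such that $F-D$ is locally constant on $\{p:-1/4<D(p)<0\}$.
\end{lemma}

\begin{proof}
For $p\in Q$, let $t_p$ be the least $t$ with $M(p,\zero,t)\le0$. By (M1) it exists, and $M(p,\zero,t_p)=\min\{D(p),0\}$. On the open ball $N_p\subseteq Q$ of radius $1/(8L)$ around $p$, define
\[
F_p=\max\{M(\cdot,\zero,t_p),\,-1/4\}.
\]
We claim that $F_p-F_{p'}$ is constant on $N_p\cap N_{p'}$. This is clear if $t_p=t_{p'}=0$. Otherwise, say $t_p>0$. On $N_p$ we then have $|M(\cdot,\zero,t_p)|\le1/8$, and hence $D\ge-1/8$. It follows that $|M(\cdot,\zero,t_{p'})|\le1/8$ on the intersection, whether or not $t_{p'}=0$. So $(\zero,t_p)$ and $(\zero,t_{p'})$ are tests for every point of the intersection, and Lemma~\ref{lem:tests} proves the claim.

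Since $Q$ is simply connected, these local functions can be glued: there is a function $F$ such that $F-F_p$ is constant on each $N_p$. It is $L$-Lipschitz by (M1). If $-1/4<D(p)<0$, then $F_p=D$ near $p$.

It remains to prove convexity. Fix $p$ and a coordinate $i$ with $0<p_i<1$, and obtain $p^\pm$ from $p$ by adding $\pm\eta$ to that coordinate. As $F$ is continuous, it suffices to show that $F_p(p^+)+F_p(p^-)\ge2F_p(p)$ for all small $\eta>0$. This is trivial if $D(p)\le-1/4$. Otherwise let $t=t_p$ and $M_0=M(p,\zero,t)=F_p(p)$.

By (M2) and the intermediate value theorem, there is a vector $e$, supported on coordinate $i$ and of norm at most $L\eta$, such that $M(p^+,e,t)=M(p^-,-e,t)$. Call this number $M_1$. The pairs $(\zero,t)$ and $(\pm e,t)$ are tests for $p$, so Lemma~\ref{lem:tests} gives
\[
M_1-M(p,\pm e,t)=M(p^\pm,\zero,t)-M_0,\qquad M(p,e,t)-M_0=M_0-M(p,-e,t).
\]
Hence $M(p^+,\zero,t)+M(p^-,\zero,t)=2M_1$, and it suffices to prove that $M_1\ge M_0$.

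We first check that $\mu(p^\pm,\pm e,t)=M_1$. This is immediate if $t=0$. If $t>0$ and $s<t$ is near $t$, then $(\zero,s)$ is a test for $p$ with $M(p,\zero,s)>M_0$. Lemma~\ref{lem:tests} gives $M(p^\pm,\pm e,s)>M_1$. So the minimum that defines $M(p^\pm,\pm e,t)$ is attained at $t$.

Now suppose that $M_1<\delta<M_0$ for some $\delta$. Give proposals $2$ and $3$ the states $(b_t,\zero)$ and $(\zero,\zero)$. Proposal $1$ loses in both states $(p^\pm,\pm e-\delta\one)$, and wins firmly in their midpoint $(p,-\delta\one)$. These states differ only in the belief and the value of expert $i$. Her best utility from messages that make $1$ win is a convex function of these two numbers. Her best utility from all other messages does not depend on them. The former is at most the latter at both endpoints, hence at the midpoint. If we lower her value at the midpoint slightly, the inequality becomes strict and proposal $1$ loses. This contradicts firmness.
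\end{proof}

The function $F$ agrees with $D$ only locally, so we cannot compare its values at distant points. We use instead the least total ascent of $F$. An \emph{$\eta$-chain} is a finite sequence $z_0,z_1,\dots$ in $Q$ with steps of length at most $\eta$, and its \emph{ascent} is $\sum_r\big(F(z_{r+1})-F(z_r)\big)_+$. For a nonempty set $C\subseteq Q$, let $\Psi(p)$ be the limit, as $\eta\to0$, of the infimum of the ascent over all $\eta$-chains from $C$ to $p$.

\begin{lemma}\label{lem:ascent}
If $C$ is connected, then $\Psi$ vanishes on $C$, takes values in $[0,L]$, and is convex in each coordinate.
\end{lemma}

\begin{proof}
Clearly $\Psi\ge0$, with equality on $C$. Extending chains along segments shows that $\Psi$ is $L$-Lipschitz, so $\Psi\le L$. It also shows that if $F$ is nondecreasing along the segment from $p$ to $p'$, then
\begin{equation}\label{eq:ascent}
\Psi(p)\le\Psi(p')\le\Psi(p)+F(p')-F(p).
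\end{equation}

Suppose that $F$ increases strictly along a segment from $p$ to $p'$, and let $z$ be an interior point of the segment. We claim that
\begin{equation}\label{eq:max}
\Psi(z)=\max\big\{\Psi(p),\ \Psi(p')-F(p')+F(z)\big\}.
\end{equation}
The left side is at least the right side by~\eqref{eq:ascent}. For the converse we use that a cube is unicoherent: if two closed connected sets cover it, their intersection is connected~\cite[\S57]{Kur}.

Let $V$ be the component of $p$ in $\{F<F(z)\}$, and let $W$ be the component of $p'$ in $Q\setminus\overline V$. The set $Q\setminus W$ is connected, since it consists of $\overline V$ and of components whose closures meet $\overline V$. Hence $K=\overline W\setminus W$ is connected. It lies in the boundary of $V$, so $F=F(z)$ on $K$. The segment must meet $K$, so $z\in K$. Thus, for every $\eta$, each point of $K$ is joined to $z$ by an $\eta$-chain of ascent $0$. As $C$ is connected, there are three cases.
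\begin{itemize}
\item \textbf{$C$ meets $K$.} Then $\Psi(z)=0\le\Psi(p)$.
\item \textbf{$C\subseteq W$.} Every $\eta$-chain from $C$ to $p$, viewed as a polygonal path, meets $K$. Inserting a meeting point adds at most $2L\eta$ to its ascent. Stopping there and continuing to $z$ inside $K$ shows that $\Psi(z)\le\Psi(p)$.
\item \textbf{$C$ is disjoint from $\overline W$.} Now every such path from $C$ to $p'$ meets $K$, and afterwards it ascends by at least $F(p')-F(z)$. So $\Psi(z)+F(p')-F(z)\le\Psi(p')$.
\end{itemize}
This proves~\eqref{eq:max}.

Along a line parallel to an axis, the convex function $F$ is strictly decreasing, then constant, then strictly increasing, where some of these pieces may be empty. By~\eqref{eq:ascent} and~\eqref{eq:max}, $\Psi$ is convex and nonincreasing on the first piece, constant on the second, and convex and nondecreasing on the third. Being continuous, it is convex on the whole line.
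\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
At the states $(b,\zero)$, $(b,\zero)$, $(\zero,\zero)$, the winner is $1$ or $2$. We may assume that the proposals were named so that it is $1$. Then $D(b)\ge0$.

Let $C$ consist of the points of $Q$ with fewer than $(1/R+\omega/2)m$ nonzero coordinates. It is star-shaped about $\zero$ and hence connected. By (A1), $D=-1$ on $C$. So every sufficiently fine chain from $C$ to $b$ has a stretch inside the compact set $\{-1/5\le D\le-1/20\}$ along which $D$ rises by at least $1/8$. By Lemma~\ref{lem:F}, $F$ rises by the same amount there. Thus $\Psi(b)\ge1/8$.

Let $P$ be a random vertex of $Q$ whose first $m$ coordinates are independent and equal to $1$ with probability $1/R$. Its mean is $b$. Apply Jensen's inequality to one coordinate at a time, using Lemma~\ref{lem:ascent}, and then apply Hoeffding's inequality:
\[
\frac18\le\Psi(b)\le\E[\Psi(P)]\le L\cdot\Pr[P\notin C]\le Le^{-m\omega^2/2}\le Le^{-\beta\omega^2n/8}.
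\]
Substituting $L=20B/T^-$ completes the proof.
\end{proof}

\section{Conclusions and Open Problems}

For a fixed accuracy and margin, a platform can select a nearly optimal update in dominant strategies with a budget that is logarithmic in the number of proposals and independent of the number of experts. This is optimal for large committees, and achieving it for all committees needs both of the directions proposed in~\cite{ABLM}. Several questions remain.
\begin{itemize}
\item Our bounds do not match when $n$ is much smaller than $\log k$. For equal weights, the optimal budget then lies between $\Omega(n)$ and $\min\{O(\log k),e^{O(n)}\}$. Does a budget polynomial in $n$ suffice for all $k$?
\item The factor $\gamma^{-O(1/\epsilon)}$ in Theorem~\ref{thm:main} is large. Theorem~\ref{thm:rav} avoids it when all weights are small, but gives dominant strategies only to experts who are decided or have no external rewards. Can the dependence on $1/\epsilon$ be made polynomial in general?
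\item We allow arbitrary bounded interests in the decision, but only individual deviations in a single round. Coalitions, bribes that depend on the report, and weights that evolve with reputation are not covered by our results.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{ABLM} G.~Amanatidis, G.~Birmpas, P.~Lazos and F.~Marmolejo-Coss\'io. Decentralised update selection with semi-strategic experts. arXiv:2205.08407, 2022.

\bibitem{Bou} C.~Boutilier. Eliciting forecasts from self-interested experts: scoring rules for decision makers. In \emph{AAMAS}, 2012. arXiv:1106.2489.

\bibitem{CMMW} Y.~Cai, M.~Mahdian, A.~Mehta and B.~Waggoner. Designing markets for daily deals. In \emph{WINE}, 2013. arXiv:1310.0548.

\bibitem{CKRS} Y.~Chen, I.~A. Kash, M.~Ruberry and V.~Shnayder. Eliciting predictions and recommendations for decision making. \emph{ACM Transactions on Economics and Computation}, 2(2), 2014.

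\bibitem{Cow} B.~Cowgill. Contracting for decision-relevant beliefs. arXiv:2609.23285, 2026.

\bibitem{FGTW} R.~Frongillo, R.~Gomez, A.~Thilagar and B.~Waggoner. Efficient competitions and online learning with strategic forecasters. In \emph{EC}, 2021. arXiv:2102.08358.

\bibitem{FK} R.~Frongillo and I.~A. Kash. General truthfulness characterizations via convex analysis. arXiv:1211.3043, 2012.

\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{HK} Z.~Huang and S.~Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. In \emph{FOCS}, 2012. arXiv:1204.1255.

\bibitem{Kur} K.~Kuratowski. \emph{Topology}, volume II. Academic Press, 1968.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MS} D.~Mishra and A.~Sen. Roberts' theorem with neutrality: a social welfare ordering approach. \emph{Games and Economic Behavior}, 75(1), 2012. arXiv:1003.1550.

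\bibitem{MW} M.~Monroe and B.~Waggoner. Public projects with preferences and predictions. arXiv:2403.01042, 2024.

\bibitem{NST} K.~Nissim, R.~Smorodinsky and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

\bibitem{OC} C.~Oesterheld and V.~Conitzer. Decision scoring rules. In \emph{WINE}, 2020.

\bibitem{OS} A.~Othman and T.~Sandholm. Decision rules and decision markets. In \emph{AAMAS}, 2010.

\bibitem{Rob} K.~Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

\bibitem{Roc} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem{WYP} M.~W\"uthrich, M.~York and D.~C. Parkes. Belief elicitation from agents with competing incentives. arXiv:2302.14122, 2023.

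\end{thebibliography}

\end{document}
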